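# Optimizing F-Measures: The Gap Between the Two Approaches, Distribution by Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

An F-measure can be optimized by fixing the best classifier in advance, or by labelling a whole test set so as to maximize the expected score. For $n$ i.i.d. test examples from a known distribution, the two approaches are asymptotically equivalent, and existing analyses bound their difference by roughly $n^{-1/2}$. We compute the difference itself. The expected gap equals a one-dimensional Gaussian integral, up to a relative error $O(z^3/\sqrt v)$ and an additive error $O(e^{-z^2/6})$. Here $v$ is $n$ times an explicit variance, $z$ is any number in $[1,cv^{1/6}]$, and all constants are absolute. For each fixed distribution, we also determine the mean absolute difference of the realized scores, up to a factor $1+o(1)$ and a superpolynomially small remainder. It follows that the usual margin condition is necessary, as well as sufficient, for fast polynomial rates. When the conditional probability has a continuous positive density at the optimal threshold, the expected gap has order $n^{-1}$, the realized difference has order $n^{-3/4}$, and each approach wins with probability tending to $1/2$.

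## 1. Introduction

F-measures score a set of predictions jointly, so the best label for one instance can depend on the other instances in the test set. This leads to two notions of optimality. Empirical utility maximization (EUM) aims at the classifier with the highest population F-measure. The decision-theoretic approach (DTA) of Lewis (1995) looks at all the test instances and returns the labels with the highest expected F-measure.

Ye, Chai, Lee and Chieu (2012, Theorem 8) proved that the two optima are asymptotically equivalent. Part (a) of their theorem concerns expected scores and part (b) concerns realized scores. Dembczyński et al. (2017) extended the equivalence to a class of Lipschitz metrics, using uniform approximations of order $\sqrt{\ln n/n}$. Kotłowski et al. (2026) gave an online method for linear-fractional metrics that comes within $O(n^{-1/2})$ of the DTA optimum when the conditional probabilities are exact. These upper bounds do not say how much DTA gains on a given distribution.

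Faster rates are known for a different quantity, the population regret of a learned classifier. Yan et al. (2018), Chzhen (2019) and Della Vecchia (2026) bound it under a margin condition of the kind introduced by Mammen and Tsybakov (1999). The last two papers estimate the threshold from unlabelled data, at a cost of order $n^{-(1+\alpha)/2}$ for margin exponent $\alpha$. Their estimating equation also plays a role in our analysis.

We replace both parts of the equivalence theorem by formulas. As in that theorem, the data are i.i.d. and both approaches use the true distribution. Sections 2.1 and 2.2 develop the tools. Section 2.3 gives the main result, a finite-sample formula for the expected gap. It needs no margin or density assumption, and its constants do not depend on the distribution, the class ratio or $\beta$. Section 2.4 treats the realized difference for an arbitrary fixed distribution. Section 2.5 characterizes the distributions with fast polynomial rates, and gives limit laws when there is a density. Our formulas carry small additive remainders, so they do not identify gaps that are exponentially small in $n$.

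## 2. Theoretical Analysis

Let $(x_1,y_1),\ldots,(x_n,y_n)$ be i.i.d. copies of $(X,Y)\sim P$, with $Y\in\{0,1\}$. Write $p=P(1|X)$, $p_i=P(1|x_i)$, $\pi_1=\mathrm Ep>0$, $m=n\pi_1$ and $b=\beta^2\in(0,\infty)$. The indicator function is $\mathrm I(\cdot)$, and $|\mathbf s|$ is the number of ones in a binary vector $\mathbf s$. With $0/0=0$, the scores of a prediction $\mathbf s$ and of a classifier $\theta$ are

$$
F_\beta(\mathbf s,\mathbf y)=(1+b)G(\mathbf s,\mathbf y),\qquad
G(\mathbf s,\mathbf y)=\frac{\sum_i s_iy_i}{b|\mathbf y|+|\mathbf s|},\qquad
F_\beta(\theta)=\frac{(1+b)\mathrm E[\theta p]}{b\pi_1+\mathrm E\theta}.
$$

Let $t^*$ be any classifier maximizing $F_\beta(\theta)$, and put $F^*=F_\beta(t^*)$ and $\mathbf t=(t^*(x_i))_i$. Let $\mathbf s^*=\mathbf s^*(\mathbf x)$ be any measurable maximizer of

$$\Phi(\mathbf s)=\mathrm E[G(\mathbf s,\mathbf y)\mid\mathbf x].$$

The maximum may be taken over all predictions or, as in Ye et al. (2012), over those that give equal labels to instances with equal $p_i$. All our results hold in both cases. We study the *realized difference* and the *expected gap*,

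$$R_n=F_\beta(\mathbf s^*,\mathbf y)-F_\beta(\mathbf t,\mathbf y),\qquad \Delta_n=\mathrm ER_n .$$

Constants in Sections 2.1–2.3, including those implicit in $O(\cdot)$, are absolute. Proofs are collected in the appendix.

### 2.1. The Optimal Threshold and a Gaussian Perturbation

For real $u$, define

$$\xi_u(p)=(p-u)_+-bup,\qquad h(u)=-\mathrm E\,\xi_u(p).$$

The function $h$ is concave, with right derivative $b\pi_1+\mathrm P(p>u)$, so it is an increasing bijection of $\mathbb R$. Let $\delta>0$ be its root, and set

$$d=b\pi_1+\mathrm Et^*,\qquad \sigma^2=\mathrm E\,\xi_\delta(p)^2,\qquad v=n\sigma^2 .$$

When $\sigma>0$, let $W$ be a standard normal variable independent of the data, and define

$$T=h^{-1}(\sigma W/\sqrt n),\qquad w(u)=\sqrt n\,h(u)/\sigma,\qquad \psi(u)=\mathrm E\big((2t^*-1)(u-p)\big)_+ .$$

Thus $T$ is a random threshold with $w(T)=W$. The function $\psi$ integrates $|u-p|$ over the instances on which $t^*$ disagrees with thresholding at $u$.

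**Lemma 1.**

*(a) $F^*=(1+b)\delta$. A classifier is optimal if and only if, almost surely, it predicts $1$ when $p>\delta$ and $0$ when $p<\delta$.*

*(b) $v\le bm\delta\le m$. If $\sigma=0$, then $p$ takes only one nonzero value, and $R_n=0$ almost surely.*

*(c) If $\sigma>0$, then $w$ is $3m/(\delta\sqrt v)$-Lipschitz on $[\delta/2,\infty)$, and for all $u$,*

$$\psi(u)=d(u-\delta)-h(u),\qquad \max\{|u-\delta|,\ \psi(u)/d\}\le \delta|w(u)|/\sqrt v. \tag{1}$$

Part (a) is known (Zhao et al., 2013; Lipton et al., 2014), and is an instance of the method of Dinkelbach (1967). Part (b) disposes of the case $\sigma=0$. We assume $\sigma>0$ from now on.

### 2.2. Comparing Predictions on a Test Set

Define

$$M=\sum_ip_i,\qquad D(\mathbf s)=bM+|\mathbf s|,\qquad r(\mathbf s)=\frac{\sum_is_ip_i}{D(\mathbf s)},\qquad S(u)=\sum_i\xi_u(p_i).$$

If $M>0$, then $S$ decreases with slope at most $-bM$. Let $\hat\delta$ be its root, and put $\hat\delta=0$ if $M=0$. Lemma 1(a), applied to the empirical distribution, shows that $\hat\delta=\max_{\mathbf s}r(\mathbf s)$ and that thresholding at $\hat\delta$ attains the maximum.

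Approximating $\Phi$ by a ratio of expectations goes back to Lewis (1995). Wang and Dai (2025) use a related approximation of reciprocal moments. Approximating the two scores separately leaves an error of order $1/n$, which can exceed the gap that we want to compute. The next lemma charges an error only for the instances on which two predictions differ.

**Lemma 2.** *There are constants $M_0,C_0$ such that (a) and (b) hold whenever $M\ge M_0$.*

*(a) $r(\mathbf s^*)=(1+O(1/M))\hat\delta$. Every $\mathbf s$ satisfies $\Phi(\mathbf s)\le2\hat\delta$ and*

$$\Phi(\mathbf s^*)-\Phi(\mathbf s)=\frac1{D(\mathbf s)}\sum_j(s_j^*-s_j)\Big(p_j-\hat\delta+O\Big(\frac{p_j+\hat\delta}{M}\Big)\Big). \tag{2}$$

*(b) $s_j^*=\mathrm I(p_j>\hat\delta)$ for every $j$ with $|p_j-\hat\delta|\ge C_0\hat\delta/M$.*

*(c) For all $n$ and $P$, $\mathrm ER_n^2=O((1+1/b)^2/m)$.*

Part (c) is a bound of the familiar order $n^{-1/2}$. To go further, we need the tails of $\hat\delta$ with small relative error, even after conditioning on one instance.

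**Lemma 3.** *There is a constant $c>0$ such that, if $1\le z\le cv^{1/6}$ and $|w(u)|\le3z$, then for every $j$ and every value of $x_j$,*

$$\mathrm P(\hat\delta>u\mid x_j)=\big(1+O(z^3/\sqrt v)\big)\,\mathrm P(T>u).$$

*The same holds with $>$ replaced by $\ge$, $<$ or $\le$.*

### 2.3. A Formula for the Expected Gap

Define

$$A_n=(1+\beta^2)\Big(\mathrm E\,h^{-1}\big(\sigma W/\sqrt n\big)-h^{-1}(0)\Big).$$

Up to the factor $1+\beta^2$, this is the slack in Jensen's inequality for the convex function $h^{-1}$. Since $\mathrm Eh(T)=0$, (1) gives

$$A_n=(1+b)\,\mathrm E\psi(T)/d\ \le\ F^*/\sqrt v. \tag{3}$$

**Theorem 4.** *There are absolute constants $c,C>0$ such that, for all $\beta$, $n$ and $P$, and all $z$ with $1\le z\le cv^{1/6}$,*

$$|\Delta_n-A_n|\ \le\ C\,\frac{z^3}{\sqrt v}\,A_n+C\,F^*e^{-z^2/6}.$$

For fixed $\beta$, $P$ and $K>0$, the choice $z^2=6K\ln n$ gives a relative error of order $(\ln n)^{3/2}/\sqrt n$ and a remainder of order $n^{-K}$.

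The distribution may also change with $n$. Taking $z^2=12\ln(F^*/A_n)$ and using (3), we obtain

$$\Delta_n/A_n\to1\qquad\text{whenever } v\to\infty \text{ and } \ln(F^*/A_n)=o(v^{1/3}).$$

Subject to these two conditions, the positive class may become rare, $F^*$ may tend to zero, and the law of $p$ may have atoms at or near $\delta$.

### 2.4. A Formula for the Realized Difference

From here on, $\beta$ and $P$ are fixed, and constants may depend on them. Call a sequence *negligible* if it is $O(n^{-K})$ for every $K$. Write $a_n\simeq a_n'$ if $a_n$ equals $(1+o(1))a_n'$ plus a negligible term.

Suppose first that $\mathrm P(p=\delta)=0$. Let $H_+$ count the indices with $(t_j,s_j^*)=(1,0)$, let $H_-$ count those with $(t_j,s_j^*)=(0,1)$, and put $H=H_++H_-$. Define

$$q_+(u)=\mathrm P(\delta<p\le u),\qquad q_-(u)=\mathrm P(u<p\le\delta),\qquad q=q_++q_- .$$

Given $T$, let $N_n$ have distribution $\mathrm{Bin}(n,q(T))$. Although DTA chooses its labels from the test instances, its disagreements with $t^*$ can be counted as if it used the independent threshold $T$.

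**Lemma 5.** *Suppose $\mathrm P(p=\delta)=0$. Let $g$ be nondecreasing with $g(0)=0$, and let $g(k)/k^a$ have a finite positive limit for some $a\in[0,1]$. Then*

$$\mathrm E\max\{g(H_+),g(H_-)\}\ \simeq\ \mathrm E[g(H_+)+g(H_-)]\ \simeq\ \mathrm Eg(N_n).$$

*In particular, $\mathrm EH\simeq\mathrm EN_n$ and $\mathrm P(\mathbf s^*\ne\mathbf t)\simeq\mathrm P(N_n>0)$.*

For the case of an atom at $\delta$, put $\theta_+=\mathrm I(p>\delta)$, $\theta_-=\mathrm I(p\ge\delta)$ and

$$\zeta_\theta=\frac{\theta(X)(Y-\delta)-b\delta Y}{b\pi_1+\mathrm E\theta}.$$

**Theorem 6.** *Fix $\beta$ and $P$ with $\sigma>0$.*

*(a) Suppose $\mathrm P(p=\delta)=0$. Given $N_n$, let $Z_n\sim\mathrm{Bin}(N_n,\delta)$. Then*

$$\mathrm E|R_n|\ \simeq\ B_n:=\frac{1+b}{nd}\,\mathrm E|Z_n-\delta N_n| .$$

*(b) Suppose $\mathrm P(p=\delta)>0$. Let $(\Gamma_0,\Gamma_+,\Gamma_-)$ be a centred Gaussian vector with the covariance of $(\xi_\delta(p),\ \zeta_{\theta_+}-\zeta_{t^*},\ \zeta_{\theta_-}-\zeta_{t^*})$. Then*

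$$\sqrt n\,R_n\ \to\ (1+b)\big(\Gamma_+\mathrm I(\Gamma_0>0)+\Gamma_-\mathrm I(\Gamma_0<0)\big)$$

*in distribution, and the first absolute moments converge.*

### 2.5. Rates and Limit Laws

Because the formulas are two-sided, they give converses as well as bounds. Let $\omega(\rho)=\mathrm P(|p-\delta|\le\rho)$.

**Corollary 7.** *Fix $\beta$ and $P$.*

*(a) We have*

$$\sqrt n\,\Delta_n\to\frac{(1+b)\sigma}{\sqrt{2\pi}}\left(\frac1{b\pi_1+\mathrm P(p>\delta)}-\frac1{b\pi_1+\mathrm P(p\ge\delta)}\right).$$

*The limit is positive if and only if $p$ has an atom at $\delta$.*

*(b) For each $\alpha>0$, the following are equivalent:*

1. *$\omega(\rho)=O(\rho^\alpha)$ as $\rho\to0$;*
2. *$\Delta_n=O(n^{-(1+\alpha)/2})$;*
3. *$\mathrm E|R_n|=O(n^{-\max\{\alpha/2,\ (2+\alpha)/4\}})$.*

**Corollary 8.** *Suppose that, near $\delta$, the law of $p$ has a density that is continuous at $\delta$ with value $f>0$. Put*

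$$\kappa=\frac{(1+b)f\sigma^2}{2d^3},\qquad \lambda=(1+b)\sqrt{\frac{\delta(1-\delta)f\sigma}{d^3}},$$

*and let $W'$ be standard normal and independent of $W$. Then, in distribution,*

$$n\,\mathrm E[R_n\mid\mathbf x]\to\kappa W^2,\qquad n^{3/4}R_n\to\lambda|W|^{1/2}W' .$$

*Moreover, $n\Delta_n\to\kappa$ and $n^{3/4}\mathrm E|R_n|\to\lambda\,\mathrm E|W|^{1/2}\,\mathrm E|W'|$. Both $\mathrm P(R_n>0)$ and $\mathrm P(R_n<0)$ tend to $1/2$.*

The second limit has the form that Kiefer (1967) found for the remainder in Bahadur's representation of sample quantiles. In both problems, noise is summed over a random window containing about $\sqrt n$ observations.

As an example, let $\beta=1$ and let $p$ be uniform on $[0,1]$. Then $\delta=(3-\sqrt5)/2$, $d=\sqrt5/2$ and $\sigma^2\approx0.01148$. To leading order, $\Delta_n\approx0.0082/n$ and $\mathrm E|R_n|\approx0.18\,n^{-3/4}$.

## 3. Conclusion

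For i.i.d. data with a known distribution, the advantage of DTA over an optimal classifier is governed by the curvature of $h^{-1}$ at scale $\sigma/\sqrt n$. For a fixed distribution, the advantage has order $n^{-1/2}$ only when $p$ has an atom at the optimal threshold. With a continuous positive density there, it has order $1/n$ and is hidden by label noise on any single test set.

Several questions remain. Theorem 4 needs $v$ to be large, and neither formula gives the leading order of an exponentially small difference. We have not made Theorem 6 uniform over distributions, and we have not treated estimated probabilities.

## Appendix. Proofs

Write $Q(a)=\mathrm P(W>a)$. The normal hazard rate at $a$ is at most $1+|a|$, so

$$|\ln Q(a')-\ln Q(a)|\le(1+\max\{|a|,|a'|\})\,|a'-a|. \tag{4}$$

We use the following consequence of Feller's (1943) version of Cramér's theorem. Let $U$ be a sum of independent centred variables, with standard deviation $s>0$, and let each summand be bounded in absolute value by $\eta s$. If $(1+|a|^3)\eta$ is below a suitable absolute constant, then

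$$\mathrm P(U>as)=\big(1+O((1+|a|^3)\eta)\big)Q(a), \tag{5}$$

with an absolute implied constant. The case $a<0$ follows from the case $a>0$ by considering $-U$.

The condition $1\le z\le cv^{1/6}$ implies $m\ge v\ge c^{-6}$ and $z^3/\sqrt v\le c^3$. By taking $c$ small, we may assume under this condition that $m$ and $v$ exceed any given absolute constant and that $z^3/\sqrt v$ is as small as needed.

**Proof for Lemma 1.** (a) For any classifier $\theta$,

$$\mathrm E[\theta p]\le\delta\,\mathrm E\theta+\mathrm E(p-\delta)_+=\delta(\mathrm E\theta+b\pi_1).$$

Equality holds exactly when $\theta\cdot(p-\delta)=(p-\delta)_+$ almost surely. This proves (a). In particular, $(1+b)\delta\le1$.

(b) The function $\xi_\delta$ is affine on $[0,\delta]$ and on $[\delta,1]$. Its values at $0,\delta,1$ are $0,-b\delta^2,1-F^*$. The positive and negative parts of $\xi_\delta(p)$ have the same mean, which is at most $\mathrm E(p-\delta)_+=b\pi_1\delta$. Hence

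$$\sigma^2\le(1-F^*+b\delta^2)\,b\pi_1\delta\le b\pi_1\delta\le\pi_1 .$$

If $\sigma=0$, then $p\in\{0,p_0\}$ almost surely, where $p_0=\delta/(1-b\delta)>\delta$. Suppose that $l\ge1$ test instances have $p_i=p_0$. Selecting $k$ of them and $k'$ others gives

$$\Phi=kp_0\,\mathrm E(b+k+k'+bY')^{-1},\qquad Y'\sim\mathrm{Bin}(l-1,p_0).$$

The unique maximum is at $k=l$, $k'=0$, so $\mathbf s^*=\mathbf t$. If $l=0$, both scores are zero.

(c) For $u\ge\delta/2$, Markov's inequality bounds the slope of $h$ by $b\pi_1+2\pi_1/\delta\le3\pi_1/\delta$. This gives the Lipschitz bound. Next, $\psi(u)=\mathrm E(p-u)_+-\mathrm E[t^*(p-u)]$ and $\mathrm E[t^*p]=\delta d$, which give the identity in (1). The numbers $u-\delta$ and $h(u)/d$ have the same sign, and each has absolute value at most

$$\frac{|h(u)|}{b\pi_1}=\frac{|w(u)|\sqrt v}{bm}\le\frac{\delta|w(u)|}{\sqrt v}.$$

Their difference $\psi(u)/d$ therefore obeys the same bound. □

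**Proof for Lemma 2.** We start with an estimate of reciprocal moments. Let $Y'$ be a sum of independent Bernoulli variables with mean $M'\ge1$. Let $\phi(y)$ be a product of one or two factors $(c_l+y)^{-1}$, with each $c_l\ge1$. Then

$$\mathrm E\phi(Y')=(1+O(1/M'))\,\phi(M'). \tag{6}$$

To see this, consider the remainder $\phi(y)-\phi(M')-\phi'(M')(y-M')$, which is nonnegative by convexity. On $[M'/2,\infty)$ we have $\phi''=O(\phi(M')/M'^2)$. Since $\mathrm{Var}\,Y'\le M'$, this range contributes $O(\phi(M')/M')$ to the expected remainder. For $y<M'/2$, the remainder is at most $\phi(y)\le(1+M')^2\phi(M')$, and $\mathrm P(Y'<M'/2)\le e^{-M'/8}$. This proves (6).

Now condition on $\mathbf x$. In each term containing a factor $y_i$, condition further on $y_i=1$, and apply (6) to $\sum_{l\ne i}y_l$, whose mean lies in $[M-1,M]$. For all $\mathbf s,\mathbf s'$ this gives $\Phi(\mathbf s)=(1+O(1/M))r(\mathbf s)$, and also

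$$
\mathrm E\Big[\frac{y_j}{b|\mathbf y|+|\mathbf s|}\Bigm|\mathbf x\Big]=\frac{(1+O(1/M))\,p_j}{D(\mathbf s)},\qquad
\mathrm E\Big[\frac{G(\mathbf s',\mathbf y)}{b|\mathbf y|+|\mathbf s|}\Bigm|\mathbf x\Big]=\frac{(1+O(1/M))\,r(\mathbf s')}{D(\mathbf s)}. \tag{7}
$$

(a) Since $r\le\hat\delta$, we have $\Phi\le2\hat\delta$ for large $M$. Thresholding at $\hat\delta$ is feasible under both definitions of $\mathbf s^*$, so $r(\mathbf s^*)=(1+O(1/M))\hat\delta$. Expanding the definition of $G$ gives the identity

$$G(\mathbf s^*,\mathbf y)-G(\mathbf s,\mathbf y)=\frac{\sum_j(s_j^*-s_j)\big(y_j-G(\mathbf s^*,\mathbf y)\big)}{b|\mathbf y|+|\mathbf s|}, \tag{8}$$

where both sides are zero if $\mathbf y=\mathbf 0$. Taking conditional expectations and using (7) proves (2).

(b) Suppose $s_j^*\ne\mathrm I(p_j>\hat\delta)$. Obtain $\mathbf s$ from $\mathbf s^*$ by flipping label $j$ or, in the constrained case, all labels $i$ with $p_i=p_j$. The left side of (2) is nonnegative, so $|p_j-\hat\delta|=O((p_j+\hat\delta)/M)$. As $p_j+\hat\delta\le|p_j-\hat\delta|+2\hat\delta$, we get $|p_j-\hat\delta|=O(\hat\delta/M)$ for large $M$.

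(c) We may assume $m\ge2M_0$. We may also work on $\{M\ge m/2\}$, whose complement has probability at most $e^{-m/8}$. For any $\mathbf s$,

$$D(\mathbf s)\big(G(\mathbf s,\mathbf y)-r(\mathbf s)\big)=\sum_is_i(y_i-p_i)-bG(\mathbf s,\mathbf y)(|\mathbf y|-M).$$

Since $bG\le1$, it follows that

$$\mathrm E\big[(G(\mathbf s,\mathbf y)-r(\mathbf s))^2\mid\mathbf x\big]\le4/(b^2M). \tag{9}$$

The slope bound on $S$ and the identity $r(\mathbf t)-\delta=S(\delta)/D(\mathbf t)$ give

$$\max\{|\hat\delta-\delta|,\ |r(\mathbf t)-\delta|\}\le|S(\delta)|/(bM),\qquad\text{where }\ \mathrm ES(\delta)^2=v\le m. \tag{10}$$

Finally, $|r(\mathbf s^*)-\hat\delta|=O(1/(bM))$ by (a). The triangle inequality in $L^2$ completes the proof. □

**Proof for Lemma 3.** By (1), $u>0$ and $(1+b)|u-\delta|\le|w(u)|/\sqrt v\le1$. The difference $\xi_u-\xi_\delta$ has constant sign, absolute value at most $(1+b)|u-\delta|$, and mean $-h(u)$. Therefore $|\xi_u|\le2$, and

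$$n\,\mathrm E(\xi_u-\xi_\delta)^2\le\frac{|w(u)|}{\sqrt v}\cdot n|h(u)|=w(u)^2 .$$

So $S(u)$ has mean $-w(u)\sqrt v$ and standard deviation $\sqrt v+O(z)$. For $|a|\le5$, the standardized value of the level $a$ is $w(u)+O(z^2/\sqrt v)$. By (4) and (5),

$$\mathrm P(S(u)>a)=\big(1+O(z^3/\sqrt v)\big)Q(w(u)).$$

The events $\{\hat\delta>u\}$ and $\{\hat\delta\ge u\}$ both lie between $\{S(u)>0\}$ and $\{S(u)\ge0\}$. Replacing $x_j$ by an independent copy changes $S(u)$ by at most $4$. Hence both conditional probabilities lie between $\mathrm P(S(u)>5)$ and $\mathrm P(S(u)>-5)$. Since $Q(w(u))=\mathrm P(T>u)$, the claim follows for the upper tails. For the lower tails, apply the same argument to $-S(u)$. □

**Proof for Theorem 4.** We first express the conditional gap as a sum over instances, on an event of high probability. We then compute the mean of this sum, bound the error from instances near the threshold, and account for the exceptional event.

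*Step 1: the conditional gap.* Let $J=\{u:|w(u)|\le z\}$. By (1), this is an interval with $\delta\in J\subset[3\delta/4,5\delta/4]$. Define

$$\mathcal E=\big\{M\ge m/2,\quad|D(\mathbf t)-nd|\le nd\,z/\sqrt v,\quad\hat\delta\in J\big\}.$$

The variable $D(\mathbf t)/(1+b)$ is a sum of independent $[0,1]$-valued variables, with mean $nd/(1+b)\ge bm\delta\ge v$. Chernoff's bounds and Lemma 3 give

$$\mathrm P(\mathcal E^c)\le e^{-m/8}+2e^{-z^2/3}+O(e^{-z^2/2})=O(e^{-z^2/3}).$$

Put $\varepsilon=4C_0\delta/m$. By Lemma 2(b), on $\mathcal E$,

$$s_j^*=1\ \text{ if }p_j\ge\hat\delta+\varepsilon,\qquad s_j^*=0\ \text{ if }p_j\le\hat\delta-\varepsilon. \tag{11}$$

Define

$$\gamma_j=(2t_j-1)(\hat\delta-p_j),\qquad\Psi(u)=\sum_j\big((2t_j-1)(u-p_j)\big)_+,\qquad V=\sum_j\mathrm I(\gamma_j>-\varepsilon).$$

If $s_j^*\ne t_j$, then $\gamma_j>-\varepsilon$ and $p_j=O(\delta)$, so the $j$th summand in (2), with $\mathbf s=\mathbf t$, is $\gamma_j+O(\varepsilon)$. If $s_j^*=t_j$, then $\gamma_j<\varepsilon$. Thus, on $\mathcal E$,

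$$D(\mathbf t)\big(\Phi(\mathbf s^*)-\Phi(\mathbf t)\big)=\Psi(\hat\delta)+O(\varepsilon V). \tag{12}$$

*Step 2: the main term.* Let $[u]$ denote the point of $J$ nearest to $u$. If $t_j=1$, then $p_j\ge\delta$, and

$$([\hat\delta]-p_j)_+=\int_J\mathrm I(p_j<u<\hat\delta)\,du .$$

If $t_j=0$, then $p_j\le\delta$, and $(p_j-[\hat\delta])_+=\int_J\mathrm I(\hat\delta<u<p_j)\,du$. The same identities hold with $T$ in place of $\hat\delta$. Condition on $x_j$, apply Lemma 3 inside the integrals, and sum over $j$. This gives

$$\mathrm E\Psi([\hat\delta])=\big(1+O(z^3/\sqrt v)\big)\,n\,\mathrm E\psi([T]). \tag{13}$$

*Step 3: instances near the threshold.* We show that

$$\mathrm E[\varepsilon V;\mathcal E]=O(z/\sqrt v)\,n\,\mathrm E\psi(T). \tag{14}$$

On $\mathcal E$, index $j$ can contribute to $V$ only if $p_j$ is within $\varepsilon$ of $J$. Fix such an $x_j$, and suppose $t_j=1$. By Lemma 1(c), a displacement of $\varepsilon$ changes $w$ by $O(1/\sqrt v)$ in this region. So $|w(p_j)|\le2z$, and Lemma 3 together with (4) yields

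$$\mathrm P(\hat\delta>p_j-\varepsilon\mid x_j)=O\big(Q(w(p_j))\big).$$

Let $\ell=\delta\sqrt v/(3mz)$. On $[p_j,p_j+\ell]$, the function $w$ varies by at most $1/z$. By (4), there is an absolute $c'>0$ with

$$\mathrm E[(T-p_j)_+\mid x_j]\ \ge\ \int_{p_j}^{p_j+\ell}Q(w(u))\,du\ \ge\ c'\ell\,Q(w(p_j)).$$

Since $\varepsilon/\ell=O(z/\sqrt v)$, we obtain

$$\varepsilon\,\mathrm P(\gamma_j>-\varepsilon\mid x_j)=O(z/\sqrt v)\,\mathrm E[(T-p_j)_+\mid x_j].$$

If $t_j=0$, use lower tails, the quantity $(p_j-T)_+$, and the interval $[p_j-\ell,p_j]$. This interval lies in $[\delta/2,\infty)$ because $\ell\le\delta/(3\sqrt v)$. Averaging over $x_j$ and summing over $j$ proves (14).

*Step 4: the remainders.* There are three terms to bound.

First, by (1),

$$0\le\mathrm E[\psi(T)-\psi([T])]/d\le\delta\,\mathrm E[|W|;|W|>z]=O(\delta e^{-z^2/2}).$$

Second, $\Psi$ is convex and nonnegative, so $\Psi([\hat\delta])$ is at most the sum of the values of $\Psi$ at the two ends of $J$. By (1), each of these values is a sum of independent $[0,\delta]$-valued variables, with mean at most $nd\delta$. As $nd\ge1$, its second moment is at most $2(nd\delta)^2$. The Cauchy–Schwarz inequality gives

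$$\mathrm E[\Psi([\hat\delta]);\mathcal E^c]/(nd)=O(\delta e^{-z^2/6}).$$

Third, on $\{M\ge m/2\}$, Lemma 2(a) and (10) give $\max_{\mathbf s}\Phi(\mathbf s)\le2\delta+4|S(\delta)|/(bm)$. The right side has $L^2$ norm at most $6\delta$. On $\{M<m/2\}$ we use $\Phi\le1/(1+b)\le\delta m$. Hence

$$\mathrm E\big[|\Phi(\mathbf s^*)-\Phi(\mathbf t)|;\mathcal E^c\big]\le6\delta\,\mathrm P(\mathcal E^c)^{1/2}+\delta me^{-m/8}=O(\delta e^{-z^2/6}).$$

On $\mathcal E$ we have $[\hat\delta]=\hat\delta$ and $D(\mathbf t)=(1+O(z/\sqrt v))nd$. Combining (12)–(14) with the three bounds gives

$$\mathrm E[\Phi(\mathbf s^*)-\Phi(\mathbf t)]=\big(1+O(z^3/\sqrt v)\big)\,\mathrm E\psi(T)/d+O(\delta e^{-z^2/6}).$$

Multiply by $1+b$ and use (3). □

In the remaining proofs, $\beta$ and $P$ are fixed. We keep the notation above and take $z=\ln n$. Then $\mathrm P(\mathcal E^c)$ is negligible, $\varepsilon=O(1/n)$, and $J$ shrinks to $\{\delta\}$. An event of negligible probability can be discarded from the expectation of any variable bounded by $O(n)$.

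**Proof for Lemma 5.** Let $N_+(u)=\sum_i\mathrm I(\delta<p_i\le u)$ and $N_-(u)=\sum_i\mathrm I(u<p_i\le\delta)$. By (11), on $\mathcal E$,

$$N_+(\hat\delta-\varepsilon)\le H_+\le N_+(\hat\delta+\varepsilon),\qquad N_-(\hat\delta+\varepsilon)\le H_-\le N_-(\hat\delta-\varepsilon). \tag{15}$$

At most one of the two lower bounds is nonzero. So both the maximum and the sum of $g(H_+)$ and $g(H_-)$ lie between

$$g(N_+(\hat\delta-\varepsilon))+g(N_-(\hat\delta+\varepsilon))\quad\text{and}\quad g(N_+(\hat\delta+\varepsilon))+g(N_-(\hat\delta-\varepsilon)).$$

Put $\bar g_\pm(u)=\mathrm Eg(N_\pm(u))$, so that $\mathrm Eg(N_n)=\mathrm E\bar g_+(T)+\mathrm E\bar g_-(T)$. It suffices to prove, for $e=\pm\varepsilon$, that

$$\mathrm Eg(N_+(\hat\delta+e))\simeq\mathrm E\bar g_+(T), \tag{16}$$

together with the analogous statement for $N_-$. The proof for $N_-$ is the same with the order reversed.

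*Step 1: decoupling.* Let $\mathcal U=\{u:nq_+(u)\le n^{1/4}\}$, and let $\mathcal C$ be the union of the intervals $(\delta,u]$ over $u\in\mathcal U$. Then $\mathrm P(p\in\mathcal C)\le n^{-3/4}$. Replace each $p_i\in\mathcal C$ by a fresh draw from the law of $p$ conditioned on $p\notin\mathcal C$. Let $\tilde\delta$ be the value of $\hat\delta$ for the modified sample.

Whatever the indices and values of the replaced points, the modified sample is i.i.d. from the conditioned law. Hence $\tilde\delta$ is independent of $(N_+(u))_{u\in\mathcal U}$.

Except with negligible probability, at most $2n^{1/4}$ points are replaced and $M\ge m/2$. In that case $S$ changes by $O(n^{1/4})$ on $[0,1]$. Therefore $|\tilde\delta-\hat\delta|\le\varepsilon'$ for a deterministic $\varepsilon'=O(n^{-3/4})$, which we take to be at least $\varepsilon$.

*Step 2: large counts.* Except with negligible probability,

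$$N_+(u)=(1+O(n^{-1/10}))\,nq_+(u)\qquad\text{for all }u\notin\mathcal U .$$

Indeed, the process $N_+(u)$ has the same law as the number of $n$ independent uniform variables below $q_+(u)$. Apply Chernoff's bound at the levels $k/n$ with $\lfloor n^{1/4}\rfloor\le k\le n$, and interpolate by monotonicity. The growth assumption on $g$ then gives $g(N_+(u))=(1+o(1))\bar g_+(u)$, uniformly over $u\notin\mathcal U$.

Define $\Lambda(u)=g(N_+(u))$ on $\mathcal U$ and $\Lambda(u)=\bar g_+(u)$ elsewhere. The process $\Lambda$ is independent of $\tilde\delta$, and $\mathrm E\Lambda(u)=\bar g_+(u)$. Consequently,

$$\mathrm Eg(N_+(\tilde\delta\pm2\varepsilon'))\simeq\mathrm E\Lambda(\tilde\delta\pm2\varepsilon')=\mathrm E\bar g_+(\tilde\delta\pm2\varepsilon').$$

Both $g(N_+(\cdot))$ and $\bar g_+$ are nondecreasing. So, up to factors $1+o(1)$ and negligible terms, the left side of (16) lies between $\mathrm E\bar g_+(\hat\delta-3\varepsilon')$ and $\mathrm E\bar g_+(\hat\delta+3\varepsilon')$.

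*Step 3: passing to $T$.* The function $\bar g_+$ vanishes on $(-\infty,\delta]$ and is bounded by $O(n)$. It is therefore a mixture, of total weight $O(n)$, of indicators of half-lines $(a,\infty)$ or $[a,\infty)$ with $a\ge\delta$.

A displacement of $3\varepsilon'$ changes $w$ by $O(n^{-1/4})$. If $w(a)\le2z$, then by Lemma 3 and (4), the probability that $\hat\delta\pm3\varepsilon'$ falls in the half-line is $(1+o(1))\mathrm P(T>a)$, uniformly in $a$. If $w(a)>2z$, both probabilities are uniformly negligible. Integrating over the mixture proves (16).

The last two claims of the lemma are the cases $g(k)=k$ and $g(k)=\mathrm I(k>0)$. □

**Proof for Theorem 6.** By (8),

$$R_n=\frac{(1+b)(U_1+U_2+U_3)}{b|\mathbf y|+|\mathbf t|}, \tag{17}$$

where

$$U_1=\sum_j(s_j^*-t_j)(y_j-p_j),\qquad U_2=\sum_j(s_j^*-t_j)(p_j-\hat\delta),\qquad U_3=\big(\hat\delta-G(\mathbf s^*,\mathbf y)\big)\sum_j(s_j^*-t_j).$$

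Except with negligible probability, the denominator is $(1+o(1))nd$.

(a) Let $g(k)=\mathrm E|\mathrm{Bin}(k,\delta)-k\delta|$, so that $B_n=(1+b)\mathrm Eg(N_n)/(nd)$. The function $g$ is nondecreasing by Jensen's inequality, and $g(k)\sim\sqrt{2\delta(1-\delta)k/\pi}$. Since $g(1)>0$, we have $g(k)\asymp\sqrt k$ for all $k\ge1$.

Condition on $\mathbf x\in\mathcal E$. By (11), $p_j=\delta+o(1)$ uniformly over the indices with $s_j^*\ne t_j$. Couple each such $y_j$, independently, with a Bernoulli($\delta$) variable $y_j'$ so that $\mathrm P(y_j\ne y_j')=|p_j-\delta|$. Put $U_1'=\sum_j(s_j^*-t_j)(y_j'-\delta)$. Then $U_1-U_1'$ is centred with variance $o(1)H$, and so

$$\mathrm E[|U_1-U_1'|\mid\mathbf x]=o(1)\big(g(H_+)+g(H_-)\big).$$

The variable $U_1'$ is a difference of independent centred binomials with $H_-$ and $H_+$ trials. Jensen's inequality and the triangle inequality give

$$\max\{g(H_+),g(H_-)\}\le\mathrm E[|U_1'|\mid\mathbf x]\le g(H_+)+g(H_-).$$

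Lemma 5 now yields $\mathrm E|U_1|\simeq\mathrm Eg(N_n)$.

On $\mathcal E$ we have $|U_2|\le\Psi(\hat\delta)+\varepsilon V$. Thus $\mathrm E[|U_2|;\mathcal E]=O(n\mathrm E\psi(T))$ by (13) and (14). The function $h^{-1}$ is Lipschitz, and $\mathrm E(W-a)_+\le Q(a)$ for $a\ge0$. Therefore $\mathrm E(T-u)_+=O(n^{-1/2})\mathrm P(T>u)$ uniformly over $u\ge\delta$, and likewise for the lower tail when $u\le\delta$. Averaging over $u=p$ gives $\mathrm E\psi(T)=O(n^{-1/2})\mathrm Eq(T)$. Hence

$$\mathrm E[|U_2|;\mathcal E]=O(n^{-1/2})\,\mathrm EN_n .$$

By (9) and Lemma 2(a), $\mathrm E[|U_3|;\mathcal E]=O(n^{-1/2})\,\mathrm EH$, and $\mathrm EH\simeq\mathrm EN_n$ by Lemma 5.

There is no atom at $\delta$, so $\sup_{u\in J}q(u)\to0$. By Hoeffding's inequality, there is a deterministic $\eta_n\to0$ such that $N_n\le\eta_nn$ except with negligible probability. On this event,

$$n^{-1/2}N_n\le\sqrt{\eta_nN_n}=o(1)\,g(N_n).$$

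So $U_2$ and $U_3$ contribute $o(1)\mathrm Eg(N_n)$ plus a negligible term, and (a) follows from (17).

(b) Let $\hat\theta=\theta_+$ if $S(\delta)>0$, and $\hat\theta=\theta_-$ otherwise. By Lemma 3, $\mathrm P(|\hat\delta-\delta|>\varepsilon)\to1$. On the intersection of this event with $\mathcal E$, (11) shows that $\mathbf s^*$ and $\hat\theta(\mathbf x)$ differ only at indices with

$$0<|p_j-\delta|\le|\hat\delta-\delta|+\varepsilon .$$

The right side is $O_P(n^{-1/2})$ by (10). Hence the number $H'$ of disagreements is $o_P(n)$.

Apply the decomposition (17) with $\hat\theta(\mathbf x)$ in place of $\mathbf t$. The first term is $O_P(\sqrt{H'})$, and by (9) and (10) the other two are $O_P(H'/\sqrt n)$. Thus

$$F_\beta(\mathbf s^*,\mathbf y)-F_\beta(\hat\theta(\mathbf x),\mathbf y)=o_P(n^{-1/2}).$$

Each $\theta\in\{\theta_+,\theta_-,t^*\}$ is optimal, so $\mathrm E\zeta_\theta=0$. When $\mathbf y\ne\mathbf 0$,

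$$G(\theta(\mathbf x),\mathbf y)-\delta=\frac{b\pi_1+\mathrm E\theta}{b|\mathbf y|+|\theta(\mathbf x)|}\sum_i\zeta_\theta(x_i,y_i),$$

and the factor before the sum is $(1+o_P(1))/n$. Apply the central limit theorem jointly to these three sums and $S(\delta)$. Since $\mathrm P(\Gamma_0=0)=0$, the continuous mapping theorem gives the stated limit. By Lemma 2(c), $\sqrt nR_n$ is bounded in $L^2$, so the first absolute moments converge. □

**Proof for Corollary 7.** If $\sigma=0$, then $\delta$ is outside the support of $p$ and $R_n=0$, so all claims hold. Assume $\sigma>0$.

(a) The right and left derivatives of $h$ at $\delta$ are $d_+=b\pi_1+\mathrm P(p>\delta)$ and $d_-=b\pi_1+\mathrm P(p\ge\delta)$. Hence $\sqrt n(T-\delta)$ tends to $\sigma W/d_+$ when $W>0$ and to $\sigma W/d_-$ when $W<0$. It is dominated by $\sigma|W|/(b\pi_1)$. Take expectations and use $\Delta_n\simeq A_n$, which follows from Theorem 4.

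(b) The slopes of $h$ lie in $[b\pi_1,b\pi_1+1]$. So $|T-\delta|\asymp|W|/\sqrt n$, and each of the events

$$\{T\ge\delta+2n^{-1/2}\},\qquad\{T\le\delta-2n^{-1/2}\}$$

has probability bounded away from zero. By (3), there are constants $c',C'>0$ such that

$$c'n^{-1/2}\omega(n^{-1/2})\le A_n\le C'\,\mathrm E\big[|T-\delta|\,\omega(|T-\delta|)\big].$$

Since $\omega$ is monotone and $\Delta_n\simeq A_n$, statements 1 and 2 are equivalent.

If $p$ has an atom at $\delta$, then statement 1 fails. Statement 3 also fails, by (a) and $\mathrm E|R_n|\ge\Delta_n$.

Suppose there is no atom, and let $\chi(a)=\min\{a,\sqrt a\}$. For a binomial variable $N$ with mean $a>0$, we have $\mathrm E\sqrt N\le\chi(a)$, while Hölder's inequality gives

$$\mathrm E\sqrt N\ge\frac{a^{3/2}}{(\mathrm EN^2)^{1/2}}\ge\frac{a^{3/2}}{(a+a^2)^{1/2}}\ge\frac{\chi(a)}{\sqrt2}.$$

Hence $B_n\asymp n^{-1}\mathrm E\chi(nq(T))$. We always have $q(T)\le\omega(|T-\delta|)$, and $q(T)\ge\omega(n^{-1/2})/2$ on one of the two events above. So, after adjusting the constants,

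$$c'n^{-1}\chi\big(n\,\omega(n^{-1/2})\big)\le B_n\le C'n^{-1}\,\mathrm E\chi\big(n\,\omega(|T-\delta|)\big).$$

The rate in statement 3 equals $n^{-1}\chi(n^{1-\alpha/2})$. Also, $\sqrt k\,\chi(a)\le\chi(ka)\le k\chi(a)$ for real $k\ge1$. By Theorem 6(a), statements 1 and 3 are equivalent. □

**Proof for Corollary 8.** The density assumption implies $\sigma>0$ and $h'(\delta)=d$. Thus $\sqrt n(T-\delta)\to\sigma W/d$, and by Lemma 3, $\sqrt n(\hat\delta-\delta)$ has the same limit in distribution.

By Chebyshev's inequality, $n^{-1/2}N_\pm(\delta+u/\sqrt n)\to f\cdot(\pm u)_+$ in probability for each $u$. Monotonicity makes this convergence uniform on compact sets. Now use (15) and the identity $\Psi(u)=\big|\int_\delta^u(N_++N_-)\big|$ to obtain

$$n^{-1/2}H=f\sqrt n\,|\hat\delta-\delta|+o_P(1),\qquad\Psi(\hat\delta)=\tfrac12fn(\hat\delta-\delta)^2+o_P(1).$$

Also, $V\le N_+(\hat\delta+\varepsilon)+N_-(\hat\delta-\varepsilon)=O_P(\sqrt n)$. The first limit law now follows from (12).

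In (17), $U_2$ and $U_3$ are $O_P(1)$. Given $\mathbf x$, the term $U_1$ is a sum of $H$ independent, bounded, centred variables, with total variance $(1+o_P(1))\delta(1-\delta)H$. Since $H\to\infty$ in probability, the Berry–Esseen theorem shows that the conditional law of $U_1/\sqrt{\delta(1-\delta)H}$ tends to the standard normal law in probability. As $H$ is a function of $\mathbf x$, we conclude that

$$n^{-1/4}U_1\to\sqrt{\delta(1-\delta)f\sigma|W|/d}\;W'$$

in distribution. This proves the second limit law. That law is symmetric and has no atom, so $\mathrm P(R_n>0)$ and $\mathrm P(R_n<0)$ tend to $1/2$.

It remains to treat the means. We have $q(u)=O(|u-\delta|)$ and $\psi(u)=O((u-\delta)^2)$ on all of $\mathbb R$, and $\psi(u)\sim f(u-\delta)^2/2$ as $u\to\delta$. Dominated convergence in (3) gives $nA_n\to\kappa$, and hence $n\Delta_n\to\kappa$.

Finally, $n^{-1/2}N_n\to f\sigma|W|/d$ in distribution, and $\mathrm EN_n=O(\sqrt n)$. With $g$ as in the proof for Theorem 6(a), the variables $n^{-1/4}g(N_n)$ therefore converge in distribution and are bounded in $L^2$. Their means converge, and Theorem 6(a) gives the stated limit of $n^{3/4}\mathrm E|R_n|$. □
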